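# Primal versus Dual Perturbation under Dynamic Differential Privacy over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhu proposed dual variable perturbation (DVP) and primal variable perturbation (PVP) for decentralized ADMM, and concluded that DVP is the better mechanism. Their notion of dynamic differential privacy asks that each message be private on its own. We ask which mechanism is better when each is tuned optimally for this definition. On every connected network, PVP asymptotically attains the mean squared error of a trusted curator within a factor of 6. On regular networks with $P$ nodes, DVP attains it within a constant factor if and only if the expected number of returns of a $P$-step random walk is bounded. Its optimal error exceeds the curator's by a factor $\Theta(\sqrt P)$ on the ring, $\Theta(\log P)$ on the two-dimensional torus, and $\Theta(1)$ in higher dimensions. On expanders, DVP becomes the better mechanism when $k$ consecutive messages must be protected: the factors are then $\Theta(k^4)$ for DVP and $\Theta(k^6)$ for PVP.

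## I. Introduction

The alternating direction method of multipliers (ADMM) lets the nodes of a network train one classifier by exchanging local estimates. These estimates carry information about the training records. Zhang and Zhu [1] therefore require the message of every node at every iteration to be differentially private. They add noise either to the dual variable (DVP) or to the outgoing primal variable (PVP).

Their definition concerns the *marginal* law of a message, but their proofs hold the earlier iterates fixed. This omits two effects. The influence of a record accumulates over time, which weakens privacy. It is also diluted over the network, which strengthens privacy. So it was not known how much noise either mechanism needs, or which is more accurate at equal privacy.

In this work we answer both questions. The main tool is a bound on the influence of one record on each ADMM iterate at each node. The bound is uniform in time and allows heterogeneous data and nonquadratic losses. The contributions are as follows.

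(i) On every connected network, PVP with a large penalty is private with about $P$ times less noise than prescribed in [1]. Its error is at most $6+o(1)$ times that of a curator who holds all the data. The calibration of [1] gives at least $P^2$ times the curator's error.

(ii) On regular networks, the best error of DVP is governed by the expected number $g$ of visits of a $P$-step lazy random walk to its start. The factor lost to the curator is between the orders $g$ and $g^4$. It is of order $g$ on the ring and on all such networks with relaxation time $O(P)$.

(iii) With the calibration of [1] and a large penalty, DVP does not satisfy the definition of [1].

(iv) Dynamic privacy does not compose linearly. Observing $k$ consecutive messages multiplies the privacy loss by $O(k^2)$ for DVP and $O(k^3)$ for PVP, and both exponents are sharp.

### A. Related Work

DVP and PVP descend from objective and output perturbation [2], and we reuse the Jacobian argument of that paper. Zhang, Khalili and Liu [3] observed that [1] bounds the loss of one iteration only, and turned to the privacy of the whole transcript. That guarantee is stronger than the one studied here. Under it, the optimal squared error due to privacy decays like $1/P$ [4], whereas the curator's decays like $1/P^2$.

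Single iterates are the subject of privacy amplification by iteration [5], [6], which has been extended to ADMM [7], [8]. Those works use Gaussian noise and Rényi-type privacy. To our knowledge, no earlier work bounds the marginal pure privacy of DVP or PVP uniformly in time, or compares their optimal errors.

The closest accuracy analysis is [9], which bounds the steady-state error of ADMM under a given additive noise, without a privacy constraint. The role of lattice dimension and random walks in noisy consensus is known [10], [11], as is the relation between the spectra of ADMM and of the walk [12]. Our energy is the standard one for ADMM [13], and we add a cross term in the manner of hypocoercivity [14]. The benefit of noise that sums to zero over the network appears in [15].

### B. Organization of the Paper

Section II states the problem. Section III calibrates the two mechanisms, and Section IV compares their accuracy. Section V gives examples and Section VI concludes. Proofs are in the appendices.

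## II. Problem Statement

Let $G$ be a connected graph on $P\ge2$ nodes, with degrees $N_p$. Node $p$ holds $B$ records and has the objective
$$Z_p(f)=\frac CB\sum_{i=1}^B\mathcal L(y_{ip}f^Tx_{ip})+\frac\rho2|f|^2,\qquad f\in\mathbb R^d,$$
where $|\cdot|$ is the Euclidean norm. The target is $f^*=\arg\min\sum_pZ_p$.

**Assumption 1.** The loss $\mathcal L$ is convex and three times differentiable, with $|\mathcal L'|\le1$, $\mathcal L''\le c_1$, $|\mathcal L'''|\le c_2$ and $\ell:=|\mathcal L'(0)|>0$.

**Assumption 2.** The records satisfy $|x_{ip}|\le1$ and $y_{ip}\in\{-1,1\}$.

The logistic loss satisfies Assumption 1. Put $\kappa=1+Cc_1/\rho$ and $\Delta=2C/B$. Then $\rho I\preceq\nabla^2Z_p\preceq\kappa\rho I$, and replacing a record changes $\nabla Z_p$ by at most $\Delta$. Unless stated otherwise, $K$ and the constants hidden in $\lesssim$ depend only on $\kappa$.

### A. Distributed ERM

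Let $W$ be the lazy random walk on $G$, with $W_{pp}=1/2$ and $W_{pq}=1/(2N_p)$ for neighbors. Its stationary law is $\pi_p\propto N_p$. The matrix $M=I-W$ is self-adjoint in $L^2(\pi)$, with eigenvalues $0=\mu_0<\mu_1\le\dots\le\mu_{P-1}\le1$.

For a penalty $\eta>0$, let $\gamma$ be the diagonal matrix with entries $\gamma_p=1/(2\eta N_p)$. Rescale the dual variable of [1] to $v_p=2\gamma_p\lambda_p$. By the optimality condition for the primal update, the ADMM of [1] reads
$$f(t)+\gamma\nabla Z(f(t))=Wf(t-1)-v(t-1),\qquad v(t)=v(t-1)+Mf(t).$$
Here $\nabla Z(f)_p=\nabla Z_p(f_p)$, and all variables start at zero.

### B. Privacy Concerns

Let $Y_p(t)$ denote the message sent by node $p$ at time $t$.

**Definition 1** ([1]). An algorithm is *dynamically $\alpha$-differentially private* ($\alpha$-DDP) if
$$\Pr[Y_p(t)\in\mathcal S\mid D]\le e^\alpha\Pr[Y_p(t)\in\mathcal S\mid D']$$
for all $p$, $t$, measurable $\mathcal S$, and datasets $D,D'$ that differ in one record.

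In [1] the changed record belongs to $p$. Our privacy guarantees allow it to be at any node, and our lower bounds change only records of $p$. Throughout, $0<\alpha\le1$.

We measure accuracy by
$$\mathrm{Err}_p=\sup_D\limsup_{t\to\infty}\mathbb E|Y_p(t)-f^*|^2 .$$
A curator who applies output perturbation [2] to $f^*$ has error
$$\mathrm{Err}_{\rm cur}=d(d+1)\Big(\frac{\Delta}{P\rho\alpha}\Big)^2 .$$
For large $B$, every private estimator has error at least a constant multiple of $\ell^2\mathrm{Err}_{\rm cur}$ (Appendix D). "Large $B$" always means above a threshold that does not depend on $\eta$ or on the noise level.

## III. Dynamic Privacy Preservation

**Assumption 3.** The noise vectors $w_p(t)$, $t\ge1$, are independent, with density proportional to $e^{-|w|/\sigma}$. The scale $\sigma$ is the same for all nodes and times.

We set $w(t)=0$ for $t\le0$ and write $\nu=\mathbb E|w_p(1)|^2=d(d+1)\sigma^2$.

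### A. Dual Variable Perturbation

DVP, without the optional extra regularizer of [1], sends $Y_p(t)=f_p(t)$, where
$$f(t)+\gamma\nabla Z(f(t))=Wf(t-1)-v(t-1)+w(t),\qquad v(t)=v(t-1)+Mf(t).\tag{1}$$
We study it on regular graphs, where $\gamma$ is a scalar. Put
$$a=\gamma\rho,\qquad g_p(a)=[(aI+M)^{-1}]_{pp}=\sum_{j\ge0}\frac{(W^j)_{pp}}{(1+a)^{j+1}},\qquad g(a)=\max_pg_p(a).$$
We abbreviate $g_p=g_p(1/P)$ and $g=g(1/P)$. Up to absolute constants, $g_p$ is the expected number of visits to $p$ by a $P$-step walk from $p$. Finally, let
$$a_0=\frac1{P\sqrt{6\kappa}},\qquad A=\begin{cases}1&\text{if $G$ is a ring},\\ Pa\,g(a)&\text{otherwise.}\end{cases}$$
The zero eigenvalue of $M$ shows that $g\ge1$ and $A\ge1$.

**Theorem 1.** Let $G$ be regular, $a\le a_0$ and $\alpha PB\ge2\kappa$. If $\sigma\ge KA\Delta/(P\rho\alpha)$, then DVP is $\alpha$-DDP.

*Proof:* See Appendix B.

### B. Primal Variable Perturbation

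PVP sends $Y_p(t)=V_p(t)=f_p(t)+w_p(t)$. As in [1, Sec. III-B], each node subtracts its own last noise in its next primal update. This gives
$$f(t)+\gamma\nabla Z(f(t))=Wf(t-1)-v(t-1)-Mw(t-1),\qquad v(t)=v(t-1)+MV(t).\tag{2}$$
We run (2) indefinitely, so the terminal DVP step of [1] does not occur. Put $\Lambda=3/(\mu_1\sqrt{\min_p\pi_p})$.

**Theorem 2.** Let $G$ be any connected graph and $0<\delta\le1$. If $\eta\ge3\Lambda\kappa\rho\max(P,\kappa)/\delta$ and $\sigma\ge(1+\delta)\Delta/(P\rho\alpha)$, then PVP is $\alpha$-DDP.

*Proof:* See Appendix C.

## IV. Performance Analysis

### A. Performance of the Private Algorithms

**Theorem 3.** Let $G$ be regular and $a\le a_0$. For every $\sigma$, DVP satisfies $\max_p\mathrm{Err}_p\lesssim A\,g(a)\,\nu$.

*Proof:* See Appendix B.

**Corollary 3.1.** Fix a regular graph, $B$, and any $\alpha'<\infty$. For all large $\eta$, DVP calibrated as in [1, Algorithm 2] is not $\alpha'$-DDP.

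*Proof.* For large $\eta$, that calibration has no extra regularizer and has $\sigma=O(a)$. Since $g(a)\le1/(Pa)+1/\mu_1$, Theorem 3 gives $\mathrm{Err}_p=O(a)$, which tends to zero. The datasets $D^0,D^1$ of Appendix D differ in one record of $p$ and have different minimizers. One late message therefore distinguishes them with probability tending to one. ∎

The next theorem holds for every choice of penalty and noise level.

**Theorem 4.** Let $G$ be regular and $B$ large. If DVP is $\alpha$-DDP, then every node satisfies
$$\mathrm{Err}_p\ge2^{-11}\ell^2g_p\,\mathrm{Err}_{\rm cur}.$$

*Proof:* See Appendix D.

**Corollary 4.1.** Let $G$ be regular and $B$ large. Let $\Gamma$ be the infimum of $\max_p\mathrm{Err}_p/\mathrm{Err}_{\rm cur}$ over all $(\eta,\sigma)$ for which DVP is $\alpha$-DDP. Then
$$\ell^2g\lesssim\Gamma\lesssim g\cdot\min\Big\{g^3,\ 1+\frac1{P\mu_1}\Big\}.$$
On the ring, $\Gamma\lesssim g$.

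*Proof.* The lower bound is Theorem 4. Theorems 1 and 3 give $\Gamma\lesssim A^3g(a)$ for every $a\le a_0$.

At $a=a_0$ we have $g(a)\le g/(Pa)\lesssim g$ and $A\le g$. This gives the bound $g^4$, and the bound $g$ on the ring.

Next put $g'=(1+1/(P\mu_1))g$. Separating the zero eigenvalue gives $g(a)\le1/(Pa)+g'$. At $a=a_0/g'$ we obtain $A\le2$ and $g(a)\lesssim g'$. ∎

**Theorem 5.** Let $G$ be any connected graph, $0<\delta\le1$ and $\sigma=(1+\delta)\Delta/(P\rho\alpha)$. For all large $\eta$ and $B$, PVP is $\alpha$-DDP and
$$\sum_p\pi_p\mathrm{Err}_p\le6(1+\delta)^3\,\mathrm{Err}_{\rm cur}.$$
If $G$ is regular, each $\mathrm{Err}_p$ satisfies this bound.

*Proof:* See Appendix C.

The difference between the mechanisms is visible in (1) and (2). Neither can take $\sigma$ below order $\Delta/(P\rho\alpha)$ and remain both private and accurate. DVP feeds this noise into the slow modes of the network, where it accumulates. PVP first multiplies it by $M$, which suppresses those modes.

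### B. Several Messages

Call an algorithm *$(k,\alpha)$-DDP* if Definition 1 holds jointly for any $k$ consecutive messages of a node.

**Theorem 6.** Let $G$ be regular.

(a) Under the hypotheses of Theorem 1, DVP is $(k,Kk^2\alpha)$-DDP. Under those of Theorem 2, PVP is $(k,Kk^3\alpha)$-DDP.

(b) Suppose that $\mu_1\ge\mu_*>0$, $k^4\le P$, and $B$ is large. For every $(\eta,\sigma)$, being $(k,\alpha)$-DDP forces $\mathrm{Err}_p\ge ck^4\mathrm{Err}_{\rm cur}$ for DVP and $\mathrm{Err}_p\ge ck^6\mathrm{Err}_{\rm cur}$ for PVP. Here $c>0$ depends only on $\mu_*$ and $\ell$.

*Proof:* See Appendix E.

Both orders in (b) are attained. Indeed $g\le1+1/\mu_*$ there, so it suffices to apply (a) and the tunings of Section IV-A at the levels $\alpha/(Kk^2)$ and $\alpha/(Kk^3)$.

## V. Examples

Consider the torus $\mathbb Z_n^m$, with $m$ fixed and $P=n^m$. The eigenvalues of $M$ are $\frac1m\sum_i\sin^2(\pi j_i/n)\asymp|j|^2/n^2$, for integer vectors $j\in(-n/2,n/2]^m$. By symmetry,
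$$g=\sum_{i}\frac1{1+P\mu_i}\asymp\sum_j\frac1{1+n^{m-2}|j|^2}.$$
For $m\ge2$ we also have $P\mu_1\gtrsim1$. For a fixed loss and large $B$, the optimal ratios to the curator's error are therefore as follows.

| Network | DVP | PVP |
|---|---|---|
| Ring | $\Theta(\sqrt P)$ | $\le6+o(1)$ |
| Torus, $m=2$ | $\Theta(\log P)$ | $\le6+o(1)$ |
| Torus with $m\ge3$, or expander | $\Theta(1)$ | $\le6+o(1)$ |
| Expander, $k\le P^{1/4}$ messages protected | $\Theta(k^4)$ | $\Theta(k^6)$ |

## VI. Conclusion

Under dynamic differential privacy, PVP is optimal up to a constant on every connected network. On regular networks, DVP is optimal up to a constant exactly when $g$ is bounded. On expanders, DVP degrades more slowly as the adversary sees more messages.

The results have limits. They do not protect a full transcript, and a large penalty slows convergence. We have not treated DVP on irregular graphs, or noise levels that vary across nodes or time. For slowly mixing graphs other than the ring, a polynomial gap remains in Corollary 4.1.

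## Appendix A: The Error System

The proofs use the linear system
$$z(t)+\gamma H(t)z(t)=s(t)+b(t),\qquad s(t):=Wz(t-1)-u(t-1),\qquad u(t)=u(t-1)+Mz(t).\tag{3}$$
Here $\sum_p\pi_pu_p(0)=0$, and $H(t)$ is block diagonal with symmetric blocks $\rho I\preceq H_p(t)\preceq\kappa\rho I$. Both $H$ and $b$ may depend arbitrarily on the noise. We write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$.

*Coupling.* Run (1), or (2), with the same noise on two datasets that differ in one record of node $p$. We have
$$\nabla Z_q(f_q)-\nabla Z'_q(f'_q)=H_q(f_q-f'_q)+(\nabla Z_q-\nabla Z_q')(f_q'),$$
where $H_q$ is an averaged Hessian. So the difference of the runs solves (3) from the zero state, with $b$ supported at $p$ and $|b_p|\le\gamma_p\Delta$.

*Fixed point.* Noiseless ADMM has the fixed point $f_p=f^*$, $v_p^*=-\gamma_p\nabla Z_p(f^*)$. The $\pi$-mean of $v^*$ is zero because $\pi_p\gamma_p$ does not depend on $p$.

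*Energy.* Let $G$ be regular. Write $|z|_W^2=\langle z,Wz\rangle$, and likewise for other matrices. With $M^+$ the pseudoinverse, put
$$r=M^+u,\qquad\mathcal E=|z|_W^2+|r|_M^2 .$$
A superscript minus denotes time $t-1$. Then $r-r^-$ is $z$ minus its mean, and (3) becomes
$$W(z-z^-)+\gamma Hz+Mr=b.\tag{4}$$
Taking the inner product with $2z$ gives
$$\mathcal E-\mathcal E^-=-|z|_M^2-|z-z^-|_W^2-2\gamma|z|_H^2+2\langle b,z\rangle .\tag{5}$$

*One mode.* Replace $(M,W,\gamma H)$ by scalars $(\mu,1-\mu,a)$, with $0\le\mu\le1$ and $a\ge0$. Identity (5) still holds. Let $h^a_j(\mu)$ be the response of $z$ at lag $j\ge0$ to a unit impulse in $b$. Put $h_j=h_j^0$ and $h_{-1}=0$.

**Lemma 7.**

(a) We have $|h_j^a|\le1/(1+a)$. If $a+\mu>0$, then $\displaystyle\sum_j(h^a_j)^2=\frac2{(a+\mu)(4+2a-3\mu)}$.

(b) If $a=0$ and $b=0$, then $z(j)^2\le(1-\mu)^{j-1}\mathcal E(0)$ for $j\ge1$. In particular, $|h_j|\le(1-\mu)^{(j-1)/2}$ for $j\ge1$.

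(c) We have $\sum_{j\ge0}(h_j-h_{j-1})^2\le6$.

*Proof.* The case $\mu=0$ is immediate, so let $\mu>0$. By Cauchy–Schwarz, $s^2\le\mathcal E^-$. Just after the impulse, $z=1/(1+a)$ and $\mathcal E=(1+a)^{-2}$. From then on $\mathcal E$ does not increase, which bounds $h_j^a$.

Since $z=r-r^-$,
$$(1+a)r(t)-(2+a-2\mu)r(t-1)+(1-\mu)r(t-2)=b(t).\tag{6}$$
Call the three coefficients $p_0,p_1,p_2$. The recursion is stable because $p_0>|p_2|$ and $p_0\pm p_1+p_2>0$. Under unit white noise, the Yule–Walker equations give $\operatorname{Var}(r-r^-)=2/((p_0-p_2)(p_0-p_1+p_2))$. This is the sum in (a).

For (b), write $\mu=\sin^2\theta$. One step rotates $(z\cos\theta,r\sin\theta)$ by $\theta$ and multiplies it by $\cos\theta$. So $\mathcal E$ is multiplied by $1-\mu$.

For (c), sum (5) over time to get $\mu\sum h_j^2+(1-\mu)\sum(h_j-h_{j-1})^2=2$. By (a), the last sum equals $6/(4-3\mu)$ for $\mu<1$. For $\mu=1$, the response is $1,-1,0,\dots$ and the sum is 6. ∎

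The *null dataset* $D^0$ has all $x_{ip}=0$, so that $f^*=0$. On a regular graph, DVP then gives $f(t)=\sum_jh_j^a(M)w(t-j)$. By Lemma 7(a),
$$\frac{\nu\,g_p(a)}{2+a}\le\lim_t\|f_p(t)\|^2=\sup_t\|f_p(t)\|^2\le2\nu\,g_p(a).\tag{7}$$

## Appendix B: Proofs of Theorems 1 and 3

Both theorems follow from the next lemma, which is proved after them.

**Lemma 8.** Let $G$ be regular and $a\le a_0$, and let $(z,u)$ solve (3).

(i) Suppose the initial state is zero, $b$ is supported at one node $p$, and $|b_p(t)|\le b_0$. Then $|z_q(t)|+|s_q(t)|\lesssim Ab_0/(Pa)$ for all $q,t$.

(ii) Suppose the initial state is deterministic and $\|b_q(t)\|\le b_1$ for all $q,t$. Then $\limsup_t\|z_q(t)\|\lesssim\sqrt A\,b_1/a$ for all $q$.

*Proof of Theorem 1.* Condition on the noise before time $t$. The map $I+\gamma\nabla Z_q$ is a diffeomorphism. Up to a constant that does not depend on the data, $f_q(t)$ has density
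$$\exp\Big(-\tfrac1\sigma\big|f+\gamma\nabla Z_q(f)-(Wf(t-1)-v(t-1))_q\big|\Big)\det\big(I+\gamma\nabla^2Z_q(f)\big).$$
Apply Lemma 8(i) to the coupling, with $b_0=\gamma\Delta$. Between the two datasets, the vector in the exponent changes by at most $\gamma\Delta+|s_q(t)|\lesssim A\Delta/(P\rho)$. For a suitable $K$, this is at most $\sigma\alpha/2$.

Each of the two Jacobian matrices is a common matrix $\succeq I$ plus a positive semidefinite term of rank at most one. That term has norm at most $\gamma Cc_1/B\le\kappa/(PB)\le\alpha/2$. So the determinants differ by a factor of at most $e^{\alpha/2}$.

The conditional densities thus have ratio at most $e^\alpha$. Integrating over the earlier noise completes the proof. ∎

*Proof of Theorem 3.* Let $n(t)$ be the run of (1) on $D^0$ with the same noise. Then $z=f-f^*-n$ solves (3), where $H$ is the Hessian averaged between $f^*$ and $f(t)$, and $b=-(\gamma H-aI)n$. By (7), $\|b_q\|\le\kappa a\sqrt{2\nu g(a)}$. Lemma 8(ii) bounds $z_q$, and (7) bounds $n_q$. ∎

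*Proof of Lemma 8.*

**Step 1: energy decay.** An $N$-regular connected graph has diameter at most $3P/N$. A unit eigenvector for $\mu_1$ has two entries that differ by at least $P^{-1/2}$. Cauchy–Schwarz along a shortest path between them gives $\mu_1\ge1/(6P^2)$. Hence $\kappa a^2\le\mu_1$.

Put
$$Q=|z|_M^2+|z-z^-|_W^2+\gamma|z|_H^2,\qquad\chi=\langle Wz,r\rangle .$$
We have $Q\ge\langle z,(aI+M)z\rangle$, $\ |\gamma Hz|^2\le\kappa aQ$, and $|r|^2\le|r|_M^2/(\kappa a^2)$. By (4),
$$\chi-\chi^-=-|r|_M^2+\langle b,r\rangle-\langle\gamma Hz,r\rangle+\langle Wz^-,r-r^-\rangle .$$
The last three terms are at most, respectively,
$$\tfrac14|r|_M^2+\langle b,M^+b\rangle,\qquad\tfrac14|r|_M^2+Q/a,\qquad(|z|+|z-z^-|_W)|z|\le2Q/a .$$

Let $\Psi=\mathcal E+a\chi/12$. Since $|\chi|\le\mathcal E/(2a)$, we have $|\Psi-\mathcal E|\le\mathcal E/24$. Combining the bounds above with (5) and $Q\ge a|z|_W^2$ yields
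$$(1+a/25)\Psi+Q/2\le\Psi^-+2\langle b,z\rangle+a\langle b,M^+b\rangle .\tag{8}$$

Let $\omega_t^2=\langle b,(aI+M)^{-1}b\rangle$. Then $2\langle b,z\rangle\le Q/4+4\omega_t^2$. Also $a\langle b,M^+b\rangle\le2\omega_t^2$, because $a^2\le\mu_1$. Put $T=\lceil1/a\rceil+1$. Iterating (8) and then summing it over $T$ steps gives
$$\mathcal E(t)\lesssim\omega^2/a,\qquad\sum_{j<T}Q(t-j)\lesssim\omega^2/a.\tag{9}$$
In case (i), this holds pathwise with $\omega^2=g(a)b_0^2$, the solution being extended by zero to negative times. In case (ii), it holds for the limsup of the expectations, with $\omega^2=Pb_1^2/a$.

**Step 2: from energy to a single node.** Treat $\gamma Hz$ as an input. Then
$$z(t)=z^{\rm free}+\sum_{j<T}h_j(M)\,(b-\gamma Hz)(t-j),\tag{10}$$
where $z^{\rm free}$ evolves from the state at time $t-T$ with $H=0$ and $b=0$. The vector $s(t)$ is given by the same formula without the term $j=0$. For $\mu\in[0,1]$, the choice of $T$ and Lemma 7(b) give
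$$(1-\mu)^{T-1}\le\frac a{a+\mu},\qquad\sum_{j<T}h_j(\mu)^2\le\sum_{j<T}|h_j(\mu)|\le\min\Big(\frac3a,\frac3\mu\Big)\le\frac6{a+\mu}.$$
Expand in an orthonormal eigenbasis of $M$ and apply Cauchy–Schwarz. This gives
$$|z_q^{\rm free}|^2\le a\,g(a)\,\mathcal E(t-T),\qquad\sum_{j<T}|h_j(M)_{qp}|\le6g(a),$$
and, for any sequence $c$,
$$\Big|\sum_{j<T}\big(h_j(M)c(t-j)\big)_q\Big|^2\le6g(a)\sum_{j<T}|c(t-j)|^2 .$$

By (9) and $|\gamma Hz|^2\le\kappa aQ$, the free term and the Hessian term in (10) are $\lesssim\sqrt{g(a)}\,\omega$ at node $q$. The term in $b$ obeys the same bound, by the second estimate in case (i) and the third in case (ii). Substituting $\omega$ proves the lemma with $A=Pa\,g(a)$.

**Step 3: the ring.** Let $S$ be the cyclic shift, so that $W=(2I+S+S^{-1})/4$. Split the state into two travelling waves:
$$R(t)=\tfrac14\big[(S+I)z^-+(S-I)r^-\big],\qquad L(t)=\tfrac14\big[(S^{-1}+I)z^-+(S^{-1}-I)r^-\big].$$
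Direct substitution gives $R+L=s$, $\ |R|^2+|L|^2=\mathcal E^-/2$, and
$$R(t+1)=\tfrac12R(t)+\tfrac12S\big(z(t)-L(t)\big).$$
With $F=\gamma H(I+\gamma H)^{-1}$, we have $z-L=(I-F)(R+b)-FL$. The blocks of $I-F$ and $F$ have norms at most $1/(1+a)$ and $\kappa a$, respectively.

Let $\mathsf R,\mathsf L,\mathsf b\in\mathbb R^P$ list the norms of $R,L,b$ at each node, using $|\cdot|$ in case (i) and $\|\cdot\|$ in case (ii). Entrywise,
$$\mathsf R(t+1)\le U\mathsf R(t)+\tfrac12S\big(\kappa a\mathsf L(t)+\mathsf b(t)\big),\qquad U=\tfrac12\Big(I+\frac S{1+a}\Big).$$
The row sums of $U$ equal a number $\vartheta\le1-a/4$. So the operator $(\mathcal Gc)(t)=\frac12\sum_{i\ge0}U^iSc(t-1-i)$ has supremum norm at most $2/a$.

The mirror inequality holds for $\mathsf L$, with $U',\mathcal G'$ defined from $S^{-1}$. Substitute it into the inequality for $\mathsf R$. Up to initial terms, which vanish in case (i) and tend to zero in case (ii),
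$$\mathsf R\le\mathcal G\mathsf b+\kappa a\,\mathcal G\mathcal G'\mathsf b+(\kappa a)^2\mathcal G\mathcal G'\mathsf R.\tag{11}$$

The kernel of $\mathcal G\mathcal G'$ at lag $l+2$ is $\frac14\Sigma_l$, where $\Sigma_l=\sum_{i+j=l}U^iU'^j$. It satisfies
$$(S-S^{-1})\Sigma_l=2(1+a)(U^{l+1}-U'^{\,l+1}).$$
Read this as an identity of Laurent polynomials in $S$. Telescoping shows that each coefficient of $\Sigma_l$ is at most $4\vartheta^l$. The exponents lie in $[-l,l]$, so on the ring each entry of $\Sigma_l$ is at most $4\vartheta^l(1+2l/P)$. Since $a\le1/P$, these bounds sum over $l$ to $O(1/(Pa^2))$.

Let $X$ be the supremum of the entries of $\mathsf R$ and $\mathsf L$. In case (i), suprema in time are taken over any finite horizon. In case (ii), they are read as limsups, finite by (9), and $\mathcal E$ is read as its expectation. Since $\sum_q\mathsf R_q\le\sqrt{P\mathcal E^-}$, inequality (11) and its mirror give
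$$X\lesssim\sup\mathcal G\mathsf b+\sup\mathcal G'\mathsf b+\sqrt{\sup\mathcal E/P}.$$
Note also that $|z_q|\le|R_q|+|L_q|+|b_q|$.

In case (ii), all three terms are $\lesssim b_1/a$, the last by (9). This proves (ii).

In case (i), put $b_*=b_0/(Pa)\ge b_0$. The entries of $(I-U)^{-1}$ are at most $2/(1-(1+a)^{-P})\le4/(Pa)$. So the first two terms are $\lesssim b_*$.

For the third term we return to (8). On the ring, $M^+_{pp}=(P^2-1)/(3P)\le1/a$, and $|z_p|\le2X+b_0$. Hence $\mathcal E\lesssim b_0(X+b_0)/a$. It follows that $X\lesssim b_*+\sqrt{b_*(X+b_*)}$, and so $X\lesssim b_*$. ∎

## Appendix C: Proofs of Theorems 2 and 5

*Proof of Theorem 2.* In (3), write $z_q=\bar z+\tilde z_q$ with $\bar z=\sum_q\pi_qz_q$, and write $b_q=-\gamma_q\phi_q$. Let $\bar\gamma=\pi_q\gamma_q$. Averaging (3) against $\pi$ gives
$$\Big(I+\bar\gamma\sum_qH_q\Big)\bar z(t)=\bar z(t-1)-\bar\gamma\sum_q(H_q\tilde z_q+\phi_q).\tag{12}$$
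For the coupling, $\sum_q|\phi_q|\le\Delta$. Let $\bar X$ and $\tilde X$ be the maxima of $|\bar z|$ and $|\tilde z_q|$ over all nodes and a finite horizon, and put $X=\bar X+\tilde X$. Since $\sum_qH_q\succeq P\rho I$, (12) gives
$$\bar X\le\frac\Delta{P\rho}+\kappa\tilde X.\tag{13}$$

Next, $\tilde z(t)=\sum_jh_j(M)\Pi(b-\gamma Hz)(t-j)$, where $\Pi$ removes the $\pi$-mean. The largest absolute row sum of a matrix is at most its $L^2(\pi)$ norm divided by $\sqrt{\min_p\pi_p}$. By Lemma 7(b), these row sums for the matrices $h_j(M)\Pi$ add up to at most $\Lambda$. Hence
$$\tilde X\le\frac\Lambda{2\eta}(\Delta+\kappa\rho X).\tag{14}$$

By (13), (14) and the condition on $\eta$,
$$X\le\frac{\Delta}{P\rho}+2\kappa\tilde X\le\Big(1+\frac\delta3\Big)\frac\Delta{P\rho}+\frac\delta3X .$$
Thus $X\le(1+\delta)\Delta/(P\rho)\le\sigma\alpha$.

Given the noise before time $t$, the two versions of $V_q(t)$ are translates of $w_q(t)$ whose centers differ by at most $\sigma\alpha$. Their densities have ratio at most $e^\alpha$, and we integrate over the earlier noise. ∎

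*Proof of Theorem 5.* Privacy is Theorem 2. In this proof, the constants in $O(\cdot)$ may depend on everything except $\eta$, $B$, the data and the integer $J$ below. Note that $\sigma\to0$ as $B\to\infty$.

Let $n(t)$ be the primal variable of (2) when $\nabla Z$ is replaced by zero. Then $n+w$ solves (3) with $H=0$ and input $w(t)-w(t-1)$. Therefore
$$n(t)+w(t)=\sum_{j\ge0}k_j(M)w(t-j),\qquad k_j=h_j-h_{j-1}.$$
Here $k_0=1$, and $k_j(M)$ decays geometrically. Let $e_q$ be the indicator of node $q$. By Lemma 7(c),
$$\sum_p\pi_p\|n_p+w_p\|^2\le\nu\sum_q\sum_j|k_j(M)e_q|^2_{L^2(\pi)}\le6\nu\sum_q\pi_q=6\nu .$$
If $G$ is regular, then $M$ is symmetric and $\|n_p+w_p\|^2\le\nu[\sum_jk_j(M)^2]_{pp}\le6\nu$.

Put $z=f-f^*-n$, so that $V-f^*=n+w+z$. Since $\nu=(1+\delta)^2\mathrm{Err}_{\rm cur}$, it remains to show that $\limsup_t\|z_q(t)\|/\sigma\to0$ as $\eta,B\to\infty$, uniformly in the data.

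The sequence $z$ solves (3) with $\phi_q=\nabla Z_q(f^*+n_q)-\nabla Z_q(f^*)$, and $\|\phi_q\|=O(\sigma)$. By Minkowski's inequality, (13) and (14) hold for $\|\cdot\|$, with $O(\sigma)$ in place of $\Delta$ and with additional initial terms that decay in time. Applied to finite horizons, they show that $\|z(t)\|$ is bounded. Applied to limsups, they give $X=O(\sigma)$ and $\tilde X=O(\sigma/\eta)$. From now on $\bar X$ denotes $\limsup_t\|\bar z(t)\|$.

Let $\phi=\sum_q\phi_q$. Take the inner product of (12) with $2\bar z(t)$. For large $t$, this gives
$$(1+2\bar\gamma P\rho)\|\bar z(t)\|^2\le\|\bar z(t-1)\|^2+2\bar\gamma\big(O(\sigma^2/\eta)+|\mathbb E\langle\bar z(t),\phi(t)\rangle|\big).$$
Define $\phi^J(t)$ like $\phi(t)$, but keep only the lags $1,\dots,J$ in $n(t)$. We use three facts:

- We have $\|\phi(t)-\phi^J(t)\|=O(\sigma\vartheta^J)$ for some $\vartheta<1$ that depends on $G$.
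- The vector $\phi^J(t)$ is independent of $\bar z(t-J)$. Also $|\mathbb E\phi^J(t)|=O(\sigma^2)$, by Taylor's theorem and because the noise is centered.
- By (12), $\|\bar z(t)-\bar z(t-J)\|=O(J\sigma/\eta)$ for large $t$.

Together they give $\bar X^2=O\big(\sigma^2(\vartheta^J+\sigma+J/\eta)\big)$. Choose $J$ large, and then $\eta$ and $B$ large. ∎

## Appendix D: Proof of Theorem 4

Put $\tau=\ell\Delta/(2P\rho)$. Fix a unit vector $\mathbf e$ and the label $y$ with $y\mathcal L'(0)=-\ell$. For $1\le m\le B/\kappa$, obtain $D^m$ from $D^0$ by replacing $m$ records of node $p$ with $(\mathbf e,y)$. The minimizer for $D^m$ is $\varphi\mathbf e$, where $\varphi>0$ and $P\rho\varphi\ge(mC/B)(\ell-c_1\varphi)$. Hence
$$\varphi\ge m\tau/2.\tag{15}$$
For $|\theta|\sigma\le1/2$, a noise vector $w$ satisfies
$$\mathbb Ee^{\theta\langle w,\mathbf e\rangle}=(1-\sigma^2\theta^2)^{-(d+1)/2}\le e^{\frac23(d+1)\sigma^2\theta^2}.\tag{16}$$

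The next lemma shows that many small noise terms cannot replace one large one.

**Lemma 9.** Let $Y(t)=\sum_{j<k}\beta_jY_p(t-j)$ be a convex combination that is $\alpha$-differentially private for all $t\ge k$. Suppose that on $D^0$ it has the form $\sum_i\xi_iw_i$, with distinct noise vectors $w_i$ and scalars $|\xi_i|\le\xi$. If $\mathrm{Err}_p\le\Omega\tau^2$ and $B\ge B_0(\Omega,\alpha,\kappa)$, then $\sigma\xi\ge\tau/(16\alpha)$.

*Proof.* Suppose not, and put $\theta=8\alpha/\tau$. Take $t$ so large that $\|Y(t)-f^*\|^2\le2\Omega\tau^2$ on both $D^0$ and $D^m$. Consider the event $\langle Y(t),\mathbf e\rangle\ge m\tau/4$.

On $D^0$, (16) bounds its probability by $\exp(-2m\alpha+128\alpha^2\Omega)$. On $D^m$, its probability is at least $1-32\Omega/m^2$, by (15) and Chebyshev's inequality. The ratio exceeds $e^{m\alpha}$ once $m$ is large in terms of $\Omega$ and $\alpha$. This contradicts group privacy. ∎

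*Proof of Theorem 4.* We may assume $\mathrm{Err}_p\le g_p\mathrm{Err}_{\rm cur}$. Then Lemma 9 applies with $k=1$ and with $\Omega$ independent of $B,\eta,\sigma$. By Lemma 7(a) we can take $\xi=1/(1+a)$, so
$$\sigma\ge(1+a)\tau/(16\alpha).$$

Now consider the first message. On $D^0$, the event $\langle f_p(1),\mathbf e\rangle\le0$ has probability $1/2$. On $D^m$, it is the event $\langle w_p(1),\mathbf e\rangle\le-maP\tau$. Group privacy and (16), with $|\theta|=1/(2\sigma)$, give
$$\tfrac12e^{-m\alpha}\le\exp\Big(-\frac{maP\tau}{2\sigma}+\frac{d+1}6\Big).$$
Taking $m=\lceil(d+1)/\alpha\rceil$ yields
$$\sigma\ge aP\tau/(4\alpha).\tag{17}$$

The two bounds give $\sigma^2\ge(1+a)\max(1,aP)\,\tau^2/(16\alpha)^2$. Also $g_p(a)\ge g_p/\max(1,aP)$. By (7),
$$\mathrm{Err}_p\ge\frac{d(d+1)\tau^2g_p}{512\,\alpha^2}=2^{-11}\ell^2g_p\,\mathrm{Err}_{\rm cur}.\qquad∎$$

*The curator's benchmark.* The lower bound quoted in Section II is the usual packing argument [16]. Take $m=\lceil d/(8\alpha)\rceil$, and let $\mathbf e$ range over $2^d$ unit vectors separated by an absolute constant. Suppose the error is below a small multiple of $(m\tau)^2$. By (15), the outputs then fall in disjoint balls, each with probability at least $0.9$ on its own dataset. Group privacy gives $1\ge0.9\,(1+(2^d-1)e^{-d/8-1})$, which is false.

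## Appendix E: Proof of Theorem 6

**(a)** Couple the runs on $D$ and $D'$, marking the second with a prime. Let $c(t)$ equal $f_p(t)-f'_p(t)$ at the observed node $p$ during the observed window. Let it be zero at other nodes and at earlier times. By the proofs of Theorems 1 and 2, $|c(t)|\lesssim\sigma\alpha$.

We find a noise $w''$ under which the run on $D'$ sends the messages $Y'+c$. These agree with $Y$ on the observed entries. The dual variable of this run is $v'+M\sum_{i\le t}c(i)$. The absolute column sums of $W$ and $M$ equal 1.

For DVP, (1) gives
$$w''(t)-w(t)=c(t)+\gamma\big[\nabla Z'(f'+c)-\nabla Z'(f')\big](t)-Wc(t-1)+M\sum_{i<t}c(i).$$
Summed over the nodes and the window, the norms of these shifts are $\lesssim k^2\sigma\alpha$.

The map $w\mapsto w''$ is triangular in time. Given the past, it translates $w_q(t)$ for $q\ne p$. During the window it acts on $w_p(t)$ by $(I+\gamma\nabla Z_p')\circ(I+\gamma\nabla Z_p)^{-1}$, composed with translations. So it is a diffeomorphism, and its Jacobian determinant lies within $e^{\pm k\alpha/2}$, as in Theorem 1. A change of variables proves the claim for DVP.

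For PVP, write the primal update as
$$(I+\gamma\nabla Z)(f(t))=f(t-1)-MV(t-1)-v(t-1).$$
Define $f''$ by this recursion on $D'$, using the modified messages and dual variables. Each $(I+\gamma\nabla Z'_q)^{-1}$ is nonexpansive, so $\sum_q|f_q''-f_q'|$ grows by $\lesssim k\sigma\alpha$ per step.

The required noise is $w''=w+c-(f''-f')$, and its total shift is $\lesssim k^3\sigma\alpha$. The shift at time $t$ depends only on earlier noise, so the map is a bijection that preserves Lebesgue measure. This proves the claim for PVP.

**(b)** Here constants may depend on $\mu_*$. We may assume $\mathrm{Err}_p\le k^6\mathrm{Err}_{\rm cur}$, so that Lemma 9 applies. On $D^0$, the newest noise alone gives $\mathrm{Err}_p\ge\nu/(1+a)^2$ for DVP and $\mathrm{Err}_p\ge\nu$ for PVP. It therefore suffices to bound $\sigma$ from below.

*Case $a\ge1/k$.* For DVP, (17) gives $\sigma/(1+a)\ge P\tau/(8k\alpha)$. For PVP, passing from $D^0$ to $D^1$ moves $f_p(1)$ by at least $aP\tau/(1+2a)$, by the computation behind (15). Privacy of $V_p(1)$ then requires $\sigma\ge P\tau/(3k\alpha)$. Both bounds suffice, because $P/k\ge k^3$.

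*Case $a<1/k$.* Take weights $\beta_j\propto(j+1)^2(k-j)^2$ for $0\le j<k$, extended by zero. With $\partial$ the backward difference, $|\partial^i\beta_j|\lesssim k^{-1-i}$ for $i=0,1,2$.

Let $r_j$ be the impulse response of (6). By stability and compactness, $\sum_j|r_j|\lesssim1$ uniformly over $a\in[0,1]$ and $\mu\in[\mu_*,1]$.

On $D^0$, DVP has kernel $h^a=\partial r$ on the nonzero modes. The zero mode has kernel $(1+a)^{-j-1}$, and its projection has entries $1/P$. Moving the difference onto $\beta$ shows that Lemma 9 applies with
$$\xi\lesssim k^{-2}+P^{-1}\lesssim k^{-2}.$$

For PVP on $D^0$, the messages $V$ satisfy the DVP recursion with input $(\partial+a)w$. The kernel is $\partial^2r+a\,\partial r$ on the nonzero modes and the unit impulse on the zero mode. Hence
$$\xi\lesssim k^{-3}+ak^{-2}+(kP)^{-1}\lesssim k^{-3}.$$

Lemma 9 gives $\sigma\gtrsim k^2\tau/\alpha$ for DVP and $\sigma\gtrsim k^3\tau/\alpha$ for PVP. ∎
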